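# An Optimal Progressive Batching Descent Method for Unknown Smoothness and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive batching methods let a variance test choose the sample size, so that a line search can replace steplength tuning. The hope is to combine the iteration count of a deterministic method with the sample count of the stochastic gradient method. The standard schemes do not achieve this. Under the norm test, gradient steps can need $\kappa$ times too many samples, where $\kappa=L/\mu$ is the condition number, and Nesterov steps $\sqrt\kappa$ times too many.

We show that the loss disappears when each batch is minimized over a suitable subspace of dimension at most six. With high probability, every accepted step decreases the true objective, and accuracy $\varepsilon$ is reached in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations with $O(v/(\mu\varepsilon))$ samples, where $v$ is the noise level. The same run attains the optimal bounds for convex objectives. The method is given only the noise level: it does not know $L$, $\mu$, $\varepsilon$ or the distance to a solution. We assume sub-Gaussian noise dominated by the Hessian, and verify this for logistic regression with Gaussian features.

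## 1. Introduction

Bollapragada, Mudigere, Nocedal, Shi and Tang (2018) proposed an L-BFGS method with a variance test for the batch size and a line search on the sampled function. They wanted an algorithm that needs almost no tuning, uses about as many gradients as the stochastic gradient (SG) method, and takes far fewer iterations. They also asked how a search that sees only sampled values can guarantee descent in the true objective.

Their analysis leaves these questions open. It fixes a steplength that depends on the Lipschitz constant, evaluates the test with the true gradient, and does not count samples.

A simple calculation shows what is required. The norm test assigns about $\sigma^2/\|\nabla F(x_k)\|^2$ samples to iteration $k$, so the total cost is governed by $\sum_k\|\nabla F(x_k)\|^{-2}$. Sufficient decrease bounds $\sum_k\|\nabla F(x_k)\|^{2}$. By the Cauchy–Schwarz inequality, the cost of $K$ iterations is then at least proportional to $K^2$. A descent method can therefore be economical with samples only if it is accelerated. It must also avoid spending many iterations at points that have small gradients but are far from optimal. We show that two orthogonality relations from the conjugate gradient method secure both properties, and that they can be enforced exactly on sampled functions.

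### 1.1 Literature Review

Byrd et al. (2012) introduced the norm test for choosing sample sizes, and proved a sample bound of order $\kappa\sigma^2/(\mu\varepsilon)$ for geometrically growing batches. Bollapragada, Byrd and Nocedal (2018) introduced the inner product and orthogonality tests. Paquette and Scheinberg (2020) recovered the iteration bounds of gradient descent with a stochastic line search; Berahas et al. (2026) survey this area. Levy (2017) combined a norm test with the weights $\|g_k\|^{-2}$ that we also use. He obtained nearly optimal sample bounds, without acceleration and with the diameter or $\mu$ known.

When the problem constants are known, mini-batch accelerated SG is optimal in both iterations and samples (Lan, 2012; Ghadimi and Lan, 2013). Aybat et al. (2019) and Vaswani et al. (2022) adapt to the noise, but their accelerated rates require $L$ and $\mu$. Jiang and Pananjady (2026) obtain finer, instance-dependent statistical guarantees.

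Juditsky and Nesterov (2014) and Carmon and Hinder (2022) adapt to an unknown $\mu$ by restarting. They lose logarithmic or doubly logarithmic factors and do not accelerate. Our restart rule borrows the idea of doubling budgets from the latter work. Kreisler et al. (2024) accelerate on convex problems with unknown constants, up to polylogarithmic factors, and leave the batch size to the user. For exact gradients, Jiang, Tang and Zhang (2026) adapt optimally to unknown growth and smoothness.

Searching along $x_k-x_0$ and a weighted sum of past gradients is due to Nemirovski (1982). It was developed for deterministic problems by Narkiss and Zibulevsky (2005), Drori and Taylor (2020), and Richtárik and Mahran (2026). Sampled subspace searches were studied empirically by Vinyals and Povey (2012) and Richardson et al. (2016).

### 1.2 Contributions

We give one algorithm with three guarantees.

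1. With high probability, every step achieves at least $8/9$ of the decrease that an exact search on the true objective would achieve. The search space can include the L-BFGS direction, and no bound on the quasi-Newton matrices is assumed.
2. The iteration count has the optimal order for convex and for strongly convex objectives, apart from an additive logarithmic start-up term. The sample count has the optimal order whenever the noise level $v$ is comparable to the gradient variance.
3. These bounds hold for all accuracies at once and adapt to the growth of the objective.

To our knowledge, no earlier method attains both optimal orders without knowing $L$, $\mu$ or the initial distance. The guarantees rely on Assumption 3.2 and on exact minimization of each batch over a small subspace.

## 2. A Progressive Batching Subspace Method

We consider
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E\,f(x;\xi),$$
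and write $F_S$ for the average of $f(\cdot\,;\xi)$ over a batch $S$ of independent samples. An *iteration* draws one new batch, minimizes $F_S$ over an affine subspace $V$, and evaluates $g=\nabla F_S(\hat x)$ at the minimizer $\hat x$. We index iterations by $i$ and accepted points by $k$.

### 2.1 Sample Size Selection

The method keeps a tolerance $\gamma$. At iteration $i$ it draws
$$|S|=\lceil v_i/\gamma^2\rceil$$
samples, where $v_i$ is a given noise level. It accepts $\hat x$ if $\|g\|\ge\gamma$, which enforces the sampled norm test $v_i/|S|\le\|g\|^2$. After a rejection, $\gamma$ is halved. After an acceptance, $\gamma$ is reset to $\|g\|$, so the batch can shrink as well as grow.

### 2.2 The Subspace Search

Let $x_k$ and $g_k$ be the accepted points and their sampled gradients. Define
$$w_k=\frac1{\|g_k\|^2},\qquad W_k=\sum_{j=0}^k w_j,\qquad G_{b,k}=\sum_{j=b}^k w_jg_j .$$
Given an *anchor* index $b\le k$, the next search space is
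$$V_{k+1}=x_k+\operatorname{span}\{g_k,\ H_kg_k,\ x_k-x_0,\ G_{0,k},\ x_k-x_b,\ G_{b,k}\}. \tag{1}$$
Here $H_k$ is any matrix computed from past data, such as an L-BFGS matrix.

The usual order of operations is reversed: each batch is used first for the search and then for the gradient. As a result, the *sampled* gradient $g_{k+1}$ is exactly orthogonal to the directions in (1).

For a linear model, the search needs a fixed number of inner products per sample, after which its cost does not depend on $d$.

### 2.3 Updating the Anchor

We set $b\leftarrow k$ whenever $W_k\ge2W_b$. Since $W_k$ is roughly proportional to the number of samples used, the anchor moves each time that number doubles. This rule replaces knowledge of $\mu$.

### 2.4 The Complete Algorithm

**Algorithm 1.**

**Input:** $x_0$ and noise levels $0<v_1\le v_2\le\cdots$.

**Initialization:** $k\leftarrow0$, $b\leftarrow0$, $V_0\leftarrow\{x_0\}$, $\gamma\leftarrow\sqrt{v_1}$.

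**For** $i=1,2,\dots$:

1. Draw a new batch $S$ of size $\lceil v_i/\gamma^2\rceil$.
2. Compute $\hat x_i\in\arg\min_{V_k}F_S$ and $g=\nabla F_S(\hat x_i)$.
3. If $\|g\|<\gamma$, set $\gamma\leftarrow\gamma/2$.
4. Otherwise:
   - set $x_k\leftarrow\hat x_i$, $g_k\leftarrow g$ and $\gamma\leftarrow\|g\|$;
   - if $W_k\ge2W_b$, set $b\leftarrow k$;
   - form $V_{k+1}$ by (1) and set $k\leftarrow k+1$.

The output at any time is the latest $\hat x_i$. If the minimum in step 2 is not attained, the iteration is rejected. This does not happen on the event analyzed below.

## 3. Convergence Analysis

Let $X^*$ be the solution set. Put $\Delta(x)=F(x)-\min F$, $\Delta_k=\Delta(x_k)$ and $D=\operatorname{dist}(x_0,X^*)$. We assume $\Delta_0>0$ and set $\Omega=\{x:\Delta(x)\le2\Delta_0\}$.

**Assumption 3.1.** Each $f(\cdot\,;\xi)$ is convex and continuously differentiable, and $\mathbb E\nabla f=\nabla F$. The function $F$ is twice continuously differentiable, has bounded level sets, and satisfies $\nabla^2F\preceq LI$.

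**Assumption 3.2.** There are numbers $\sigma,\tau$ and a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ such that, for all $x\in\Omega$ and $u\in\mathbb R^d$,
$$\mathbb E\exp\big(u^T(\nabla f(x;\xi)-\nabla F(x))\big)\le\exp\big(\tfrac12u^T\Sigma u\big),\qquad \Sigma\preceq\frac{\tau^2}{L}\nabla^2F(x).$$

The second condition says that noisy directions are also curved. For any $\mu$-strongly convex $F$, it holds with $\tau^2=\kappa\|\Sigma\|$. When the noise covariance is comparable to a multiple of the Hessian, as is typical of likelihood problems, it holds with $\tau^2=O(\|\Sigma\|)$ however ill-conditioned $F$ is.

To describe the growth of $F$, let $r(x)=\min\{\operatorname{dist}(x,X^*),D\}$ and define
$$\mu(t)=\inf\Big\{\frac{2\Delta(x)}{r(x)^2}:\ t<\Delta(x)\le\Delta_0\Big\},\qquad0<t<\Delta_0 .$$
Then $2t/D^2\le\mu(t)\le L$, and $\mu(t)\ge\mu$ if $F$ is $\mu$-strongly convex. We also put
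$$i_0=3+\max\big\{0,\ \log_2(\sqrt{v_1}/\|\nabla F(x_0)\|)\big\}.$$

**Theorem 3.3.** There is an absolute constant $C_0$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold, that $\delta\in(0,1)$, and that
$$v_i\ge C_0\big(\sigma^2+\tau^2\ln(2i/\delta)\big)\quad\text{for all } i. \tag{2}$$
Then, with probability at least $1-\delta$, both statements below hold throughout the run.

**(a)** Every point $\hat x$ computed in $V_{k+1}$, and in particular $x_{k+1}$, satisfies
$$F(x_k)-F(\hat x)\ \ge\ \frac89\Big(F(x_k)-\min_{V_{k+1}}F\Big)\ \ge\ \frac{\|g_k\|^2}{4L}. \tag{3}$$

**(b)** For every $\varepsilon\in(0,\Delta_0)$ and every $I$ with $\Delta(\hat x_I)>\varepsilon$, the index $I$ and the number $N_I$ of samples drawn in the first $I$ iterations satisfy
$$I\le i_0+400\sum_{j\ge0:\ 2^j\varepsilon<\Delta_0}\sqrt{\frac{L}{\mu(2^j\varepsilon)}},\qquad N_I\le I+\frac{4000\,v_I}{\varepsilon\,\mu(\varepsilon)}. \tag{4}$$

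The proof is in Appendices A and B. Once either bound in (4) is exceeded, all later outputs have gap at most $\varepsilon$. Substituting lower bounds for $\mu(t)$ gives the following.

**Corollary 3.4.** Write $v=v_I$. Apart from the additive terms $i_0$ and $I$ in (4), one run of Algorithm 1 satisfies each applicable row of this table, for all $\varepsilon$.

| Objective | Iterations | Samples |
|---|---|---|
| convex | $O\big(\sqrt{LD^2/\varepsilon}\big)$ | $O(vD^2/\varepsilon^2)$ |
| $\Delta\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ | $O\big(\sqrt\kappa\,\log(2\Delta_0/\varepsilon)\big)$ | $O\big(v/(\mu\varepsilon)\big)$ |
| $\Delta\ge\lambda\operatorname{dist}(\cdot,X^*)^p$, $p>2$ | $O_p\big(\sqrt L\,\lambda^{-1/p}\varepsilon^{1/p-1/2}\big)$ | $O\big(v\lambda^{-2/p}\varepsilon^{2/p-2}\big)$ |

The logarithm in (2) multiplies only $\tau^2$. One can therefore take $v=O(\sigma^2)$ whenever $\tau^2\ln(2I/\delta)=O(\sigma^2)$. Overestimating the noise level scales the sample bound proportionally and changes the iteration bound only through $i_0$.

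The noise level can also be estimated from data. Suppose we know a dimensionless number $a\ge1$ such that $\tau^2\le a\sigma^2$ and the gradient variance at $x_0$ is at least $\sigma^2/a$. The squared norm of the noise is sub-exponential at scale $\sigma^2$. By Bernstein's inequality, $O(a^2\ln(2/\delta))$ samples give an estimate $\hat\sigma^2$ within a factor of two of that variance, with probability $1-\delta$. Then $v_i=Ca^2\hat\sigma^2\ln(2i/\delta)$ satisfies (2) for an absolute constant $C$.

## 4. Examples and Lower Bounds

The proofs for this section are in Appendix C.

### 4.1 Logistic Regression Problems

**Proposition 4.1.** Let $z\sim N(0,M)$ with $M\succ0$. Let $y\in\{\pm1\}$ be any label such that $\mathbb P(yz^Tx<0)\ge\eta>0$ for all $x\ne0$. Take $x_0=0$ and
$$f(x;z,y)=\ln(1+e^{-yz^Tx})+\tfrac\lambda2\|x\|^2,\qquad0\le\lambda\le\|M\|.$$
Then Assumptions 3.1 and 3.2 hold with $\sigma^2=C\operatorname{tr}M$ and $\tau^2=C_\eta\|M\|$, where $C$ is absolute and $C_\eta$ depends only on $\eta$.

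The model may be misspecified, and the constants do not depend on the dimension or on the conditioning of $M$.

### 4.2 Comparison with Other Methods

The iteration orders in the first two rows of Corollary 3.4 cannot be improved by methods that move in the span of past gradients, even without noise (Nesterov, 2004, Theorems 2.1.7 and 2.1.13).

For the sample count, let $x=(x^{(1)},x')\in\mathbb R\times\mathbb R^d$ and consider
$$f(x;\xi)=\tfrac L2(x^{(1)})^2+\tfrac\mu2\|x'\|^2-\xi^Tx',\qquad\xi\sim N(m,\sigma^2I/d). \tag{5}$$
Assumption 3.2 holds with $\tau^2=\kappa\sigma^2/d$, so we may take $v=O(\sigma^2)$ for large $d$. Part (a) below is the classical lower bound from mean estimation. We include it to show that it applies under our assumptions.

**Proposition 4.2.**

**(a)** Let $x_0=0$ and let $d$ be large. For every method using at most $N$ samples, there is an $m$ with $D^2\le2\sigma^2/(\mu^2N)$ for which the output has gap at least $\sigma^2/(8\mu N)$ with probability at least $1/2$.

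In (b) and (c), take $m=0$, $x_0^{(1)}=0$ and $\Delta_0=4\varepsilon$.

**(b)** Consider the iteration $x_{k+1}=x_k-\alpha H_k\nabla F_{S_k}(x_k)$ analyzed by Bollapragada, Mudigere, et al. (2018). That is, $\Lambda_1I\preceq H_k\preceq\Lambda_2I$, the exact inner product and orthogonality tests hold with parameters $\theta$ and $\nu$, and $\alpha\le1/(\rho L\Lambda_2)$ with $\rho=1+\theta^2+\nu^2$. Put $\chi=\Lambda_1/\Lambda_2$. In expectation, reaching gap $\varepsilon$ takes at least $\chi\kappa/4$ iterations and at least
$$\frac{\chi^5}{128\rho^2}\cdot\frac{\kappa\sigma^2}{\mu\varepsilon}\quad\text{samples}.$$

**(c)** Consider Nesterov's method with steplengths at most $1/L$, momentum parameters in $[0,1]$, and the exact norm test with parameter $\theta$. In expectation, reaching gap $\varepsilon$ takes at least $c_\theta\sqrt\kappa\,\sigma^2/(\mu\varepsilon)$ samples, where $c_\theta>0$ depends only on $\theta$.

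On the same instance, Algorithm 1 uses $O(\sigma^2/(\mu\varepsilon))$ samples plus one per iteration. Part (b) gives a factor $\kappa$ when $\chi$ is bounded away from zero. It is not a lower bound for every implementation of L-BFGS.

## 5. Final Remarks

The norm test and monotone descent are compatible with optimal complexity, provided the search includes the displacement from an anchor and the weighted sum of past gradients. This takes four additional stored vectors and can be combined with any quasi-Newton direction.

Several limitations remain. We count batches and samples, but not the function evaluations inside the exact search. The constants are large, and we report no experiments. When the noise is concentrated in directions of little curvature, $\tau^2$ can greatly exceed $\sigma^2$, and our sample bound is then not optimal. Heavy tails and nonconvex losses are not covered.

## Appendix A. Accuracy of the Sampled Search

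Write $\|u\|_\Sigma^2=u^T\Sigma u$. We use Talagrand's comparison inequality in the following form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $X$ be a continuous random process on a compact set $T\subset\mathbb R^d$ such that
$$\mathbb E\,e^{\lambda(X(x)-X(y))}\le e^{\lambda^2\|x-y\|_\Sigma^2/(2n)}\qquad(\lambda\in\mathbb R,\ x,y\in T). \tag{6}$$
Then, with probability at least $1-2e^{-t}$,
$$\sup_{x,y\in T}|X(x)-X(y)|\le\frac C{\sqrt n}\Big(\mathbb E\sup_{x\in T}z^T\Sigma^{1/2}x+\sqrt t\,\sup_{x,y\in T}\|x-y\|_\Sigma\Big), \tag{7}$$
where $z\sim N(0,I)$ and $C$ is absolute.

**Lemma A.1.** Let $\gamma>0$, $h=\gamma^2/(32L)$ and $t\ge1$. Let $V$ be a fixed affine subspace of dimension at most six, and let $x_V$ minimize $F$ on $V$. Suppose that either $V=\{x_0\}$ or $\Delta(x_V)+9h\le\Delta_0$. Let
$$n=|S|\ge C_1(\sigma^2+\tau^2t)/\gamma^2$$
for a sufficiently large absolute constant $C_1$. With probability at least $1-3e^{-t}$, the function $F_S$ attains its minimum on $V$, and every minimizer $\hat x$, with $g=\nabla F_S(\hat x)$, satisfies
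$$F(\hat x)\le F(x_V)+h, \tag{P1}$$
$$\|g-\nabla F(\hat x)\|\le\gamma/4, \tag{P2}$$
$$\Delta(\hat x)\le2g^T(\hat x-x^*)+h\quad\text{for all }x^*\in X^*. \tag{P3}$$

*Proof.* Put $X=F_S-F$. For $x,y$ in the convex set $\Omega$,
$$X(x)-X(y)=\int_0^1\nabla X(y+\lambda(x-y))^T(x-y)\,d\lambda .$$
Jensen's inequality, independence and Assumption 3.2 then give (6) on $\Omega$. Assumption 3.2 also gives $\|\Sigma\|\le\tau^2$ and, by Taylor's formula,
$$\|x-y\|_\Sigma^2\le\frac{2\tau^2}L\big(F(x)-F(y)\big)\quad\text{if } x,y\in\Omega\text{ and }\nabla F(y)^T(x-y)=0. \tag{8}$$

*Step 1: a uniform bound.* Suppose $\Delta(x_V)+9h\le\Delta_0$. Let $s=\gamma/(4L)$, so that $h=Ls^2/2=s\gamma/8$. Define the compact sets
$$U=\{x\in V:F(x)\le F(x_V)+h\},\qquad T=U+\{u:\|u\|\le s\}.$$
Let $x\in U$ and $\|u\|\le s$. Smoothness and the bound $\|\nabla F(x)\|^2\le2L\Delta(x)$ give
$$\Delta(x+u)\le\big(\sqrt{\Delta(x)}+\sqrt h\big)^2\le\tfrac{16}9\Delta_0 .$$
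Thus $T\subset\Omega$.

By (8), the set $\Sigma^{1/2}(U-x_V)$ lies in a ball of radius $\tau s$ in a subspace of dimension at most six. Hence the expectation in (7) is at most $(\sqrt6\,\tau+\sigma)s$, and the diameter is at most $4\tau s$. For large $C_1$, with probability at least $1-2e^{-t}$,
$$\sup_{x,y\in T}|X(x)-X(y)|\le s\gamma/32=h/4. \tag{9}$$

*Step 2: (P1).* If $x\in V\setminus U$, the segment from $x_V$ to $x$ contains a point $x'$ with $F(x')=F(x_V)+h$. By (9), $F_S(x')>F_S(x_V)$. Convexity then gives $F_S(x)>F_S(x_V)$. So $F_S$ attains its minimum on $V$, and all minimizers lie in $U$.

*Step 3: (P2).* For $\|u\|\le s$, convexity of $F_S$, (9) and smoothness of $F$ give
$$g^Tu\le F_S(\hat x+u)-F_S(\hat x)\le\nabla F(\hat x)^Tu+\tfrac54h .$$
Maximizing $(g-\nabla F(\hat x))^Tu$ over $u$ yields $\|g-\nabla F(\hat x)\|\le5h/(4s)\le\gamma/4$.

If instead $V=\{x_0\}$, then (P1) is trivial. Property (P2) follows, with probability at least $1-2e^{-t}$, by applying (7) to the process $u\mapsto u^T\nabla X(x_0)$ on the unit ball.

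*Step 4: (P3).* By (8), any two minimizers of $F$ are at $\Sigma$-distance zero. By (6) and continuity, $X$ is almost surely constant on $X^*$, so it suffices to treat one $x^*$. Chernoff's bound and (8) show that, with probability at least $1-e^{-t}$,
$$X(x^*)-X(x_V)\le2\sqrt{\frac{t\tau^2\Delta(x_V)}{Ln}}\le\frac{\Delta(x_V)}2+\frac{2t\tau^2}{Ln}\le\frac{\Delta(\hat x)}2+\frac h4 .$$
In both cases of the lemma, $X(x_V)-X(\hat x)\le h/4$. Therefore
$$g^T(\hat x-x^*)\ge F_S(\hat x)-F_S(x^*)=\Delta(\hat x)+X(\hat x)-X(x^*)\ge\tfrac12\Delta(\hat x)-\tfrac12h.\qquad\square$$

## Appendix B. Convergence Analysis

### B.1 Descent

Call an iteration *accurate* if the conclusions of Lemma A.1 hold for it. Suppose $x_k$ is accepted in an accurate iteration. Since $\|g_k\|\ge\gamma$, (P2) gives $\nabla F(x_k)^Tg_k\ge\frac34\|g_k\|^2$. The point $x_k-\frac3{4L}g_k$ belongs to $V_{k+1}$, so
$$F(x_k)-\min_{V_{k+1}}F\ge\frac{9\|g_k\|^2}{32L}. \tag{10}$$
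In particular, $\Delta_k\ge9h$ for the value of $h$ in that iteration. Then (P3) gives
$$\Delta_k\le c\,g_k^T(x_k-x^*)\quad\text{for all }x^*\in X^*,\qquad c=\tfrac94. \tag{11}$$

Every iteration that searches $V_{k+1}$ has $\gamma\le\|g_k\|$. Its value of $h$ is therefore at most one ninth of the right side of (10). This has two consequences. If $\Delta_k\le\Delta_0$, the hypothesis of Lemma A.1 holds for that iteration. If the iteration is accurate, (P1) gives (3).

By induction, Lemma A.1 applies at iteration $i$ whenever all earlier iterations were accurate. Conditionally on the past, $V$ and $\gamma$ are fixed and the batch is independent. Take $t=\ln(6i^2/\delta)$, which is at most $3\ln(2i/\delta)$, and take $C_0=3C_1$. The probability that some iteration is inaccurate is at most $\sum_i\delta/(2i^2)<\delta$.

This proves Theorem 3.3(a). From now on all iterations are assumed accurate, and the argument is deterministic.

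### B.2 Two Technical Lemmas

**Lemma B.1.** An iteration that immediately follows a rejection has $\|g\|\le4\gamma$.

*Proof.* We have $\nabla F(x_V)^T(\hat x-x_V)=0$. Smoothness, convexity and (P1) thus give
$$\|\nabla F(\hat x)-\nabla F(x_V)\|^2\le2L\big(F(\hat x)-F(x_V)\big)\le\gamma^2/16 .$$
With (P2), every iteration satisfies $\|g-\nabla F(x_V)\|\le\gamma/2$. The rejected iteration used the same $V$ with tolerance $2\gamma$, so $\|\nabla F(x_V)\|\le3\gamma$. Hence $\|g\|\le\frac72\gamma$. $\square$

The next lemma bounds the sum of inverse squared gradient norms. It controls both samples and iterations.

**Lemma B.2.** If $\Delta_k>t>0$, then $W_k\le162/(t\,\mu(t))$.

*Proof.* Fix an index $l$. Let $b$ be $0$, or $l$, or the anchor used to form $V_l$. For $b<j\le l$, the space $V_j$ contains $x_b$ and has $G_{b,j-1}$ among its directions. Since $x_j$ minimizes its batch function on $V_j$,
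$$g_j^T(x_j-x_b)=0,\qquad g_j^TG_{b,j-1}=0 .$$
The second relation gives $\|G_{b,l}\|^2=\sum_{j=b}^lw_j$. The first, with (11) and monotonicity, gives
$$\Delta_l\sum_{j=b}^lw_j\le\sum_{j=b}^lw_j\Delta_j\le c\,G_{b,l}^T(x_b-x^*).$$
Choosing $x^*$ nearest to $x_b$, we obtain
$$\Delta_l^2\sum_{j=b}^lw_j\le c^2\operatorname{dist}(x_b,X^*)^2. \tag{12}$$

Write $\bar\mu=\mu(t)$, so that $r(x_l)^2\le2\Delta_l/\bar\mu$ for all $l\le k$. Using (12) with $b=l$ and with $b=0$ gives $w_l\Delta_l^2\le c^2r(x_l)^2$. Hence
$$\bar\mu\,w_l\Delta_l\le2c^2\qquad(l\le k). \tag{13}$$

We claim that $\bar\mu W_b\Delta_b\le16c^2$ for every anchor $b\le k$. For $b=0$, this follows from (13). Suppose it holds for $b$, and let $b'\le k$ be the next anchor. Then $W_{b'-1}<2W_b\le W_{b'}$. There are two cases.

If $W_{b'}>4W_b$, then $w_{b'}>W_{b'}/2$, and (13) gives $\bar\mu W_{b'}\Delta_{b'}\le4c^2$.

If $W_{b'}\le4W_b$, we use $\sum_{j=b}^{b'}w_j\ge W_{b'}/2$. Applying (12) with $l=b'$, once from $b$ and once from $0$, gives
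$$W_{b'}\Delta_{b'}^2\le2c^2r(x_b)^2\le4c^2\Delta_b/\bar\mu .$$
Therefore
$$(\bar\mu W_{b'}\Delta_{b'})^2\le4c^2\,\bar\mu W_{b'}\Delta_b\le16c^2\,\bar\mu W_b\Delta_b\le(16c^2)^2 .$$

This proves the claim. For the last anchor $b\le k$, we have $W_k<2W_b$ and $\Delta_b>t$. Since $32c^2=162$, the lemma follows. $\square$

### B.3 Proof of Theorem 3.3(b)

Suppose $\Delta(\hat x_I)>\varepsilon$. Divide iterations $1,\dots,I$ into rounds $0,\dots,K$, where round $k$ consists of the iterations that search $V_k$. For the last iteration of round $k$, let $e_k$ be the gap of the computed point and let $\omega_k=\gamma^{-2}$. Then $e_0=\Delta_0$, $e_k=\Delta_k$ for $k<K$, and $e_K>\varepsilon$. By (3),
$$\|g_{k-1}\|^2\le4L(e_{k-1}-e_k)\qquad(1\le k\le K). \tag{14}$$

**The tolerances.** Fix $t\in[\varepsilon,\Delta_0)$ and a round $k$ with $e_k>t$.

- If $k\ge1$ and the round has one iteration, then $\omega_k=w_{k-1}$.
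- If $k<K$ and the round has several iterations, Lemma B.1 gives $\omega_k\le16w_k$.
- If $k=K$ and the round has several iterations, then $\omega_K\le130/(t\mu(t))$.

To verify the third case, note that $x_0\in V_K$, so $g^T(\hat x_I-x_0)=0$. Hence $g^T(\hat x_I-x^*)\le\|g\|\,r(\hat x_I)$ for a suitable $x^*\in X^*$. By (P3), Lemma B.1 and $\mu(t)\le L$,
$$e_K\le8\gamma\sqrt{\frac{2e_K}{\mu(t)}}+\frac{\gamma^2}{32\mu(t)} .$$
Solving this quadratic inequality gives $\mu(t)e_K\le130\gamma^2$, as required.

Together with Lemma B.2, the three cases give
$$\sideset{}{'}\sum_{k:\ e_k>t}\omega_k\le\frac{17\cdot162+130}{t\mu(t)}\le\frac{3000}{t\mu(t)}. \tag{15}$$
The prime means that round $0$ is omitted if it has only one iteration. That iteration uses exactly one sample.

**Samples.** Within a round, $\gamma$ is halved from one iteration to the next. The values $\gamma^{-2}$ in round $k$ therefore sum to at most $\frac43\omega_k$. Each batch has at most $1+v_I\gamma^{-2}$ samples. Taking $t=\varepsilon$ in (15) gives the bound on $N_I$.

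**Iterations.** By (P2), a rejection in round $0$ implies $\|\nabla F(x_0)\|<\frac54\gamma$. Thus round $0$ has at most $i_0$ iterations.

For $k\ge1$, put $q_k=\|g_{k-1}\|^2e_k/e_{k-1}$. Round $k$ starts with tolerance $\|g_{k-1}\|$, so its length is
$$1+\tfrac12\log_2\big(\|g_{k-1}\|^2\omega_k\big)\le2\sqrt{q_k\omega_k}+\tfrac12\log_2\frac{e_{k-1}}{e_k}. \tag{16}$$
Here we used $1+\log_2u\le2u$ for $u>0$.

Group the rounds $k\ge1$ by the interval $(t,2t]$ containing $e_k$, where $t=2^j\varepsilon<\Delta_0$. By (14), the first round of a group has $q_k\le4Le_k\le8Lt$. For the remaining rounds of the group, (14) telescopes to at most $4Lt$. By the Cauchy–Schwarz inequality and (15), the terms $2\sqrt{q_k\omega_k}$ in the group sum to at most
$$2\sqrt{12Lt\cdot\frac{3000}{t\mu(t)}}\le380\sqrt{\frac L{\mu(t)}} .$$
The remaining terms in (16) sum to at most $\frac12\log_2(\Delta_0/\varepsilon)$. This is at most half the number of intervals, and $L/\mu(t)\ge1$ for each of them. The bound on $I$ follows. $\square$

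## Appendix C. Proofs for the Examples

**Proof of Proposition 4.1.** Take $L=\|M\|/4+\lambda$, and write $\|x\|_M^2=x^TMx$. For $x\neq0$, the Gaussian density bound gives
$$\mathbb P\big(|z^Tx|\le\tfrac\eta2\|x\|_M\big)\le\eta/2 .$$
So $yz^Tx\le-\frac\eta2\|x\|_M$ with probability at least $\eta/2$, and $F(x)\ge\eta^2\|x\|_M/4$. The level sets are therefore bounded. On $\Omega$ we have $F\le2\ln2$, and hence $\|x\|_M\le6/\eta^2$.

Let $\phi(s)=\ln(1+e^{-s})$, whose second derivative is even and positive. For $\|u\|_M=1$, the quantity $\mathbb E[\phi''(z^Tx)(z^Tu)^2]$ is a positive continuous function of the covariance matrix of $(z^Tx,z^Tu)$. For $x\in\Omega$, that matrix lies in a compact set depending only on $\eta$. Thus $\nabla^2F\succeq c_\eta M$ on $\Omega$ for some $c_\eta>0$.

The gradient noise in direction $u$ has the form $Y-\mathbb EY$ with $|Y|\le|z^Tu|$. It is therefore sub-Gaussian with variance proxy $Cu^TMu$ for an absolute constant $C$. Take $\Sigma=CM$ and $\tau^2=\frac54C\|M\|/c_\eta$. $\square$

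**Proof of Proposition 4.2.**

**(a)** Draw $m\sim N(0,\sigma^2I/(dN))$. Given $N$ samples, the posterior of $m$ is Gaussian with covariance $\sigma^2I/(2dN)$. The gap of an output $x$ is at least $\|\mu x'-m\|^2/(2\mu)$. Among balls of a given radius, an isotropic Gaussian gives most mass to the one centered at its mean. The gap thus stochastically dominates $\sigma^2Z/(4d\mu N)$, where $Z$ is chi-squared with $d$ degrees of freedom.

Also, $D^2=\|m\|^2/\mu^2$ concentrates at $\sigma^2/(\mu^2N)$. Both required inequalities hold with probability tending to one as $d\to\infty$. Some fixed $m$ therefore has the stated property.

**(b)** The two tests bound the variance of $H_k\nabla F_{S_k}(x_k)$ along $H_k\nabla F(x_k)$ and orthogonally to it. Adding them gives
$$\frac{\mathbb E_k\|H_k(\nabla f(x_k;\xi)-\nabla F(x_k))\|^2}{|S_k|}\le(\theta^2+\nu^2)\|H_k\nabla F(x_k)\|^2 .$$
It follows that
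$$|S_k|\ge\frac{\chi^2\sigma^2}{\rho\|\nabla F(x_k)\|^2},\qquad\mathbb E_k\|x_{k+1}-x_k\|\le\alpha\Lambda_2\sqrt\rho\,\|\nabla F(x_k)\|,$$
and, by smoothness and the bound on $\alpha$,
$$\mathbb E_kF(x_{k+1})\le F(x_k)-\tfrac12\alpha\Lambda_1\|\nabla F(x_k)\|^2 .$$

Let $K$ be the first index with gap at most $\varepsilon$, and put $A_p=\mathbb E\sum_{k<K}\|\nabla F(x_k)\|^p$. The descent inequality gives $A_2\le8\varepsilon/(\alpha\Lambda_1)$. Since $\|\nabla F(x_k)\|^2\ge2\mu\varepsilon$ for $k<K$, we have $\mathbb EK<\infty$.

Put $R=\sqrt{2\varepsilon/\mu}$. Then $\|x_0\|=2R$ and $\|x_K\|\le R$, so $A_1\ge R/(\alpha\Lambda_2\sqrt\rho)$. Two applications of the Cauchy–Schwarz inequality give
$$A_0\ge\frac{A_1^2}{A_2}\ge\frac\chi{4\mu\alpha\Lambda_2\rho}\ge\frac{\chi\kappa}4,\qquad A_{-2}\ge\frac{A_0^2}{A_2}\ge\frac{\chi^3\kappa}{128\rho\mu\varepsilon}.$$
The expected number of iterations is $A_0$, and the expected number of samples is at least $\chi^2\sigma^2A_{-2}/\rho$.

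**(c)** The iteration is
$$x_{k+1}=y_k-\alpha_kg_k,\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k),$$
with $y_0=x_0$, $g_k=\nabla F_{S_k}(y_k)$ and $|S_k|\ge\sigma^2/(\theta^2\|\nabla F(y_k)\|^2)$. The first coordinate stays zero.

Let $K$ be the first index at which $x_K$ or $y_K$ is at distance at least $R$ from $x_0$. Gap $\varepsilon$ cannot be reached earlier. For $k<K$ we have $\|\nabla F(y_k)\|\le3\mu R$, so $|S_k|\ge\sigma^2/(18\theta^2\mu\varepsilon)$.

At index $k$, both distances are at most $(k+1)L^{-1}\sum_{j<k}\|g_j\|$. Markov's inequality, applied to this sum stopped at $K$, gives
$$\mathbb P(K\le k)\le3\sqrt{1+\theta^2}\;k(k+1)/\kappa .$$
Since also $K\ge1$, the expectation $\mathbb EK$ is at least $\sqrt\kappa$ times a positive constant depending only on $\theta$. Multiplying by the lower bound on $|S_k|$ completes the proof. $\square$
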